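# Tight Limits of Deterministic Equilibrium-Learning for Voltage Control in Linearized Meshed Networks With Two Communication Areas

Claude

*Autonomous unpublished manuscript*

*Abstract*— When distributed energy resources (DERs) communicate only within areas, voltage control becomes a game. Zhang, Shi, Zhu, and Başar learn its generalized Nash equilibrium (GNE) at rate $O(1/t)$ under a monotonicity assumption, and ask whether that assumption can be weakened. We determine the best worst-case rate without it, for deterministic algorithms on linearized networks that may contain loops and buses without DERs. We construct one fixed meshed network with two radial areas on which reaching equilibrium gap $\epsilon$ takes $\Omega(1/\epsilon)$ value, gradient, or proximal evaluations of the smooth convex DER costs. A centralized algorithm with unrestricted computation matches this bound on every network. On the hard network, one more communication link reduces the count to $O(\log(1/\epsilon))$. We also show that constant accuracy is PPAD-hard on two-area meshed networks of growing size, and that with a single loop and several areas the GNE set can be homeomorphic to any nonempty compact subset of an interval.

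## I. INTRODUCTION

DERs regulate voltage by adjusting their reactive power (VAR) injections. If all DERs can communicate, this is a convex optimization problem. If the communication network splits into areas, each area optimizes its own cost given the voltages at its boundary, and the operating point is a GNE.

This model is due to Zhang, Shi, Zhu, and Başar [1]. They show that the GNE set is nonempty and compact, and prove an $O(1/t)$ rate for an ADMM-type algorithm when a primal-dual mapping is monotone. Their model is stated for a tree, but the proofs use the topology only through positive definiteness of the reduced Laplacian, which also holds with loops. For a related game, [2] gives a P-matrix criterion for uniqueness and proves convergence under strong monotonicity. Later multi-area controllers also come with sufficient conditions for convergence [3], [4]. We know of no lower bound on the number of cost evaluations that the game of [1] requires.

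General lower bounds do not settle this question. Those for Brouwer fixed points [5], [6] and for min-max problems [7] hide information in an arbitrary *multivariate* function. In voltage control, the coupling is a known symmetric Laplacian, and the only unknowns are *univariate convex* costs.

We prove three results for the linearized model, allowing loops and buses without DERs.

i) On one fixed network with two areas, each a tree, every deterministic algorithm has worst-case equilibrium gap $\Omega(1/t)$ after $t$ cost evaluations. This order is tight. With one area, or with one area per bus, the same network admits a linear rate (Theorem 3).

ii) On two-area networks with bounded data, reaching a small constant gap is PPAD-hard (Theorem 4).

iii) On one fixed multi-area network with exactly one loop, suitable costs make the GNE set homeomorphic to any nonempty compact subset of $[0,1]$ (Theorem 2).

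All hard networks here are meshed, and no lower bound is claimed for trees. Accuracy is measured by the standard gap function, which differs from the criterion of [1]; see Remark 1.

The key step is to show that selfish areas turn reciprocal power lines into exact one-way gates, each programmed by one convex cost. Resistive networks with built-in amplifiers are known to be universal approximators [8]; here gain and directionality come from the game itself. We then fit a search problem requiring $\Omega(1/\epsilon)$ queries into a *fixed number* of gates. This part combines known ideas: adversary arguments on expanders [9], embeddings of paths into vector fields [5], [10], Kolmogorov's shifted grids [11], and averaging over unreliable decodings [12].

## II. Modeling and Problem Formulation

In this section, we recall the game of [1] and specify what a learning algorithm may do.

### A. Voltage control problem

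Consider a connected network on buses $\{0,\dots,N\}$ with reference bus-0. Each line has a positive weight, its inverse reactance. The voltages $\mathbf v$ and injections $\mathbf q$ at buses $1,\dots,N$ satisfy

$$\mathbf{Bv}=\mathbf q+\mathbf w, \tag{1}$$

where $\mathbf B\succ0$ is the reduced weighted Laplacian and $\mathbf w$ is constant. Bus-$j$ has a compact interval $\mathcal Q_j$ of feasible injections and a cost $C_j$. Let $\mathcal Q:=\prod_j\mathcal Q_j$. A bus without a DER has $\mathcal Q_j=\{0\}$ and is called *passive*.

**Assumption 1.** *Each $C_j$ is convex and differentiable. On $\mathcal Q_j$, its derivative is $L$-Lipschitz and bounded in absolute value by $L$.*

### B. Locally connected communication network

The buses $1,\dots,N$ are partitioned into connected areas $\mathcal K_1,\dots,\mathcal K_K$. Given the outside voltages $\mathbf v_{-k}$, a target $\boldsymbol\mu$, and $\gamma>0$, area-$k$ solves

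$$\begin{aligned}\min_{\mathbf v_k,\ \mathbf q_k\in\mathcal Q_k}\quad&\frac\gamma2\|\mathbf v_k-\boldsymbol\mu_k\|_2^2+\sum_{j\in\mathcal K_k}C_j(q_j)\\ \text{s.t.}\quad&\mathbf B_{k,k}\mathbf v_k=\mathbf q_k+\mathbf w_k-\mathbf B_{k,-k}\mathbf v_{-k}.\end{aligned}\tag{2}$$

Let $\tilde{\mathbf B}:=\mathrm{diag}\{\mathbf B_{k,k}\}$. Eliminating $\mathbf v_k$ leaves a strongly convex function of $\mathbf q_k$. At a point satisfying (1), its gradient is the $k$-th block of

$$\boldsymbol\Phi(\mathbf q):=\gamma\tilde{\mathbf B}^{-1}\big(\mathbf B^{-1}(\mathbf q+\mathbf w)-\boldsymbol\mu\big)+\nabla\mathbf C(\mathbf q).$$

A GNE is a point $\mathbf q\in\mathcal Q$ at which every area solves (2). Equivalently, it solves the variational inequality $\mathrm{VI}(\mathcal Q,\boldsymbol\Phi)$, that is, it is a zero of

$$\mathrm{gap}(\mathbf q):=\max_{\mathbf q'\in\mathcal Q}(\mathbf q-\mathbf q')^T\boldsymbol\Phi(\mathbf q).\tag{3}$$

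The GNE set is nonempty and compact because $\boldsymbol\Phi$ is continuous and $\mathcal Q$ is compact and convex [1, Theorem 1]. We call $\mathbf q\in\mathcal Q$ an *$\epsilon$-GNE* if $\mathrm{gap}(\mathbf q)\le\epsilon$.

For $\mathbf q\in\mathcal Q$ with voltages $\mathbf v$, let $(\hat{\mathbf v},\hat{\mathbf q})$ collect the areas' best responses, and put $\mathrm{res}(\mathbf q):=\|\mathbf v-\hat{\mathbf v}\|_\infty$.

**Remark 1.** The criterion in [1] evaluates a primal-dual mapping at the test point, and its justification relies on monotonicity. The gap (3) characterizes the GNE without that assumption.

The assumption is also restrictive. In the monotonicity inequality [1, (15)], the unconstrained dual difference appears linearly, multiplied by $(1-\rho)\tilde{\mathbf B}\Delta\mathbf v+(\rho\tilde{\mathbf B}\mathbf B^{-1}-\mathbf I)\Delta\mathbf q$. This vector must therefore vanish identically. If $\mathcal Q$ has interior, then $\rho=1$ and $\tilde{\mathbf B}=\mathbf B$, so no line joins two areas.

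### C. Equilibrium-learning model

A *system* consists of all the above data, including $L$, except the costs. An algorithm knows the system and may compute without limit. In particular, it can simulate all voltage measurements. A *query* names a bus-$j$ and returns one of the following:

- the pair $(C_j(\xi),C_j'(\xi))$ at a chosen $\xi\in\mathcal Q_j$;
- the point $\arg\min_{q\in\mathcal Q_j}C_j(q)+\frac\rho2(q-\xi)^2$ for chosen $\xi\in\mathbb R$ and $\rho>0$.

An iteration of the algorithm in [1] uses $N$ queries, and an extra-gradient iteration uses $2N$. Let $T(\epsilon)$ be the least number of queries with which a deterministic algorithm finds an $\epsilon$-GNE for all costs satisfying Assumption 1. Asymptotic bounds on $T$ refer to a fixed system as $\epsilon\to0$.

**Lemma 1.** *Every system has $T(\epsilon)=O(1/\epsilon)$. If $K=1$ or $K=N$, then $T(\epsilon)=O(\log(1/\epsilon))$.*

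**Proof.** Sample each $C_j'$ on a mesh of spacing at most $\delta$ and interpolate linearly. The interpolants are continuous, nondecreasing, and within $L\delta$ of the true derivatives. A GNE for the interpolated costs has true gap at most $L\delta\sum_j\mathrm{length}(\mathcal Q_j)$. Taking $\delta$ proportional to $\epsilon$ proves the first claim.

If $K=1$, then $\boldsymbol\Phi$ is strongly monotone. If $K=N$, then $\tilde{\mathbf B}$ is positive diagonal, so $\tilde{\mathbf B}\boldsymbol\Phi$ is strongly monotone and has the same VI solutions on the box $\mathcal Q$. Both mappings are Lipschitz, so the projection algorithm with a small fixed step is a contraction [13, Section 12.1]. The gap is Lipschitz on $\mathcal Q$, and all constants depend only on the system. ∎

## III. Game Characterization by Circuits

In this section, we show that the game can simulate equations built from sums and univariate functions. From now on, $\gamma=1$, $\boldsymbol\mu=\mathbf 1$, and $\mathbf w=\mathbf B\boldsymbol\mu$. The deviation $\mathbf x:=\mathbf v-\boldsymbol\mu$ then satisfies $\mathbf{Bx}=\mathbf q$.

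The scale of $\mathbf x$ is immaterial. Replacing $\mathcal Q$ by $s\mathcal Q$ and $C_j(q)$ by $s^2C_j(q/s)$ multiplies deviations by $s$ and gaps by $s^2$.

### A. One-way cells

Let $\psi:\mathbb R\to[-1,1]$ be $\frac1{30}$-Lipschitz, with antiderivative $\Psi$. The map

$$\pi(u):=-\tfrac58\big(u+3\psi(u)\big)$$

is a decreasing bi-Lipschitz bijection of $\mathbb R$. Define a cost $C_\psi$ by

$$C_\psi'(\pi(u))=\frac{29\psi(u)-u}{16}=\frac{\pi(u)}{10}+2\psi(u).\tag{4}$$

Integrating, we may take

$$C_\psi(\pi(u))=\tfrac5{128}\left(\tfrac12u^2+3u\psi(u)-\tfrac{87}2\psi(u)^2-32\Psi(u)\right).\tag{5}$$

Every difference quotient of $C_\psi'$ has the form $\frac{1-29s}{10(1+3s)}$ with $|s|\le\frac1{30}$, and so lies in $(0,\frac14)$. Thus $C_\psi$ is smooth and convex even when $\psi$ is not monotone.

We use three kinds of *cells*, built from unit-weight lines. Each has an input bus $a$ and a zero-cost output bus $o$.

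- An *adder* is a line $a$–$o$, with $a$ passive.
- A *function cell* is a path $a$–$b$–$c$–$o$, with $a,c$ passive and cost $C_\psi$ at $b$.
- An *amplifier* is a path $a$–$b$–$c$–$o$, with $a,b,c$ passive and 50 passive leaves attached to $a$.

A *tie* is a unit-weight line from the output bus of one cell to the input bus of another. An adder receives $d\ge1$ ties, and every other cell receives exactly one. We require that every directed cycle of cells contain a function cell.

Areas are unions of cells, chosen so that every tie joins different areas. Output buses in the same area may be joined by further unit-weight lines. Finally, every output bus is joined to bus-0 by a line of weight $G$.

To set the limits, give each function cell the rating $r=1$. Give every other cell the rating $r=2\sum(r'+3)$, summed over the ratings $r'$ of the cells feeding it. The condition on cycles makes this recursion well defined. Let $\Delta$ bound the number of unit-weight lines at an output bus, and set

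$$\bar r:=\max r+3,\qquad R:=\bar r+3,\qquad G:=2\Delta(\bar r+R).$$

The output bus of a cell rated $r$ has $\mathcal Q_o=[-G(r+2),G(r+2)]$. Bus $b$ of a function cell has $\mathcal Q_b=[-R,R]$. By (4), Assumption 1 holds with $L=R$.

**Lemma 2.** *Let $\mathbf q\in\mathcal Q$. For each cell, let $u$ be the sum of the deviations at the output buses feeding it. Its best-response output is*

$$\hat x_o=\begin{cases}-u/\big(1+(d+1)^2\big)&\text{for an adder},\\ \psi(u)&\text{for a function cell},\\ -2u&\text{for an amplifier}.\end{cases}\tag{6}$$

*Moreover, $\mathrm{res}(\mathbf q)\le\|\tilde{\mathbf B}\|_\infty\,\mathrm{gap}(\mathbf q)$.*

**Proof.** We first bound the actual deviations. Let $Y:=\max_o|x_o|$. On the non-output buses, $\mathbf x$ is the harmonic extension of the output values, plus $q_b(\frac12,1,\frac12)$ on the buses $(a,b,c)$ of each function cell. Hence

$$\|\mathbf x\|_\infty\le Y+R,\qquad |q_o-Gx_o|\le2\Delta(Y+R).\tag{7}$$

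Since $|q_o|\le G(\bar r-1)$, an output attaining $Y$ gives

$$(G-2\Delta)Y\le G(\bar r-1)+2\Delta R=(G-2\Delta)\bar r.$$

Thus $Y\le\bar r$. Now (7) yields $|q_o-Gx_o|\le G$, so $|x_o|\le r+3$ in a cell rated $r$.

Next we exhibit the best response. By convexity, a feasible point of (2) is optimal if there is a multiplier satisfying

$$\hat{\mathbf x}_k+\mathbf B_{k,k}\boldsymbol\theta_k=\mathbf 0,\qquad\theta_j=C_j'(\hat q_j)\ \text{ at non-passive buses}.\tag{8}$$

Set $\theta_o=0$ at all outputs, and let each $\hat q_o$ be whatever the power flow equation in (2) requires. The remaining equations then separate by cell. Write $y$ for the right-hand side of (6).

For an adder, take $\hat x_o=\theta_a=y$ and $\hat x_a=-(d+1)y$. Then (8) holds, and $\hat q_a=(d+1)\hat x_a-y-u=0$.

For the other cells, let $M-1$ be the number of leaves, and take

$$\begin{aligned}(\hat x_a,\hat x_b,\hat x_c,\hat x_o)&=\big(-(7\zeta+2y)/M,\ 2\zeta-y,\ \zeta,\ y\big),\\(\theta_a,\theta_b,\theta_c,\theta_o)&=(4\zeta+2y,\ \zeta+2y,\ y,\ 0).\end{aligned}$$

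Give each leaf the deviation $\hat x_a$ and the multiplier $\theta_a-\hat x_a$. For any $\zeta$, the first equation of (8) holds, and the injections at $c$ and at the leaves vanish. The remaining injections are

$$\hat q_a=2\hat x_a-\hat x_b-u,\qquad\hat q_b=3\zeta-2y-\hat x_a.$$

For an amplifier, $M=51$, and we take $\zeta=-5u/4$. The four deviations become $u(\frac14,-\frac12,-\frac54,-2)$, so $\hat q_a=\hat q_b=0$. For a function cell, $M=1$, and we take $\zeta=-(u+3y)/16$. Then $\hat q_a=0$, $\hat q_b=10\zeta=\pi(u)$, and $\theta_b=(29y-u)/16=C_\psi'(\hat q_b)$.

It remains to check the limits. The definition of the ratings gives $|\hat x_o|\le r$. Also $|\hat q_b|\le5R/8\le R-1$. The argument for (7) gives $\|\hat{\mathbf x}\|_\infty\le\bar r+R$, and hence $|\hat q_o|\le G(r+1)$. So the candidate is feasible, and every non-passive injection is at distance at least 1 from its limits. This proves (6).

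Finally, let $\mathbf e:=\mathbf q-\hat{\mathbf q}=\tilde{\mathbf B}(\mathbf x-\hat{\mathbf x})$, which we may assume is nonzero. Optimality of $\hat{\mathbf q}$ and convexity of the costs give $\mathbf e^T\boldsymbol\Phi(\mathbf q)\ge\|\mathbf x-\hat{\mathbf x}\|_2^2$. The point $\mathbf q':=\hat{\mathbf q}-\mathbf e/\|\mathbf e\|_\infty$ belongs to $\mathcal Q$, so

$$\mathrm{gap}(\mathbf q)\ge\frac{\|\mathbf x-\hat{\mathbf x}\|_2^2}{\|\mathbf e\|_\infty}\ge\frac{\|\mathbf x-\hat{\mathbf x}\|_\infty}{\|\tilde{\mathbf B}\|_\infty}.\qquad∎$$

### B. The GNE as the solution of a circuit

A *circuit* is a list of equations

$$y_i=\varphi_i\Big(\sum_{j\in I_i}y_j\Big),\qquad i=1,\dots,m.\tag{9}$$

Its *wiring* is the list of nonempty sets $I_i\subseteq\{1,\dots,m\}$. Its *degree* is at most $d_0$ if each set has at most $d_0$ elements and each index lies in at most $d_0$ sets. A gate $\varphi_i$ is *$\Lambda$-regular* if it is a $\Lambda$-Lipschitz map from $\mathbb R$ to $[-\Lambda,\Lambda]$. A *$\delta$-solution* satisfies every equation to within $\delta$.

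**Theorem 1.** *[Simulation by two areas] For every $\Lambda\ge1$ and every wiring of degree at most $d_0$, there is a system with two areas, each a tree, and designated buses $b_i,o_i$, with the following property. For any $\Lambda$-regular gates, there are costs satisfying Assumption 1, zero except at the buses $b_i$ and with $C_{b_i}$ determined by $\varphi_i$, such that $y_i:=x_{o_i}$ satisfies:*

*i) for every $\mathbf q\in\mathcal Q$, $\mathbf y$ is a $\kappa\,\mathrm{gap}(\mathbf q)$-solution of (9);*

*ii) $\mathbf q\mapsto\mathbf y$ is a homeomorphism from the GNE set onto the solution set of (9).*

*The constant $\kappa$, the ratio $N/m$, the line weights, the limits, and $L$ are bounded in terms of $\Lambda$ and $d_0$ only.*

**Proof.** Let $\nu$ be the least integer with $4^\nu\ge30\Lambda(1+(d_0+1)^2)$. For equation $i$, build a chain of one adder, one function cell, and $2\nu$ amplifiers. Let $b_i$ be bus $b$ of its function cell, and let $o_i$ be its last output. Feed its adder from the buses $o_j$, $j\in I_i$. Program its function cell with

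$$\psi_i(u):=4^{-\nu}\varphi_i(-D_iu),\qquad D_i:=1+(|I_i|+1)^2.\tag{10}$$

This function is $\frac1{30}$-Lipschitz and bounded by 1.

Put the cells in odd positions of all chains in area-1, and the others in area-2. Every chain has even length, so every tie joins different areas. Connect the outputs in each area by a path, which makes the area a tree. We may take $\Delta=d_0+3$, and the rating recursion has depth at most $2\nu+1$. The asserted bounds on the system follow.

By (6) and (10), an error-free chain computes $\varphi_i$. If each cell errs by at most $\mathrm{res}(\mathbf q)$, the chain errs by at most $3\cdot4^\nu\,\mathrm{res}(\mathbf q)$. Lemma 2 now gives i).

At a GNE, $\mathbf x=\hat{\mathbf x}$. Hence $\mathbf y$ solves (9) and determines every voltage through the formulas in Lemma 2. Conversely, given a solution $\mathbf y$, define $\mathbf x$ by those formulas along each chain. The rating recursion gives $|x_o|\le r$, and the limit check in Lemma 2 gives $\mathbf{Bx}\in\mathcal Q$. At this point $\hat{\mathbf x}=\mathbf x$, so it is a GNE. The map in ii) is therefore a continuous bijection from a compact set, and so a homeomorphism. ∎

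As a first consequence, one loop is enough to make the GNE set as irregular as any compact subset of the line.

**Theorem 2.** *[GNE sets with one loop] There is a system with $N=557$, whose network has exactly one cycle, such that for every nonempty compact $E\subseteq[0,1]$, some costs satisfying Assumption 1 make the GNE set homeomorphic to $E$.*

**Proof.** Fix $e\in E$. Let $\varphi(y)=y+\mathrm{dist}(y,E)$ on $[0,e]$ and $\varphi(y)=y-\mathrm{dist}(y,E)$ on $[e,1]$, extended by constants outside $[0,1]$. This map is 2-Lipschitz, takes values in $[0,1]$, and has fixed-point set $E$.

Build the chain of Theorem 1 for $y=\varphi(y)$, with $\Lambda=2$, $d_0=1$, and $\nu=5$. This time, make each of the 12 cells its own area and add no lines between outputs. The cells form one ring and contain 546 buses. Lemma 2 still applies, so the proof of Theorem 1 shows that the GNE set is homeomorphic to $E$.

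Keep one of the 12 lines to bus-0. Reconnect each of the other 11 to a new leaf, which forms a one-bus area with zero cost and limits $\pm G\bar r$. The network now has exactly one cycle.

At a GNE, each new leaf makes its deviation as small as its limits allow. It is therefore zero if $|x_o|\le\bar r$ at the adjacent output. Otherwise, the line from $o$ carries $G\bar r\,\mathrm{sign}(x_o)$.

Suppose that $Y=\max_o|x_o|>\bar r$. The bound $\|\mathbf x\|_\infty\le Y+R$ still holds, so an output attaining $Y$ has

$$|q_o|\ge G\bar r-\Delta R>G(\bar r-1),$$

which violates its limits. Hence all new leaves have zero deviation and act exactly as bus-0 did. Conversely, every GNE of the unmodified network has $Y\le\bar r$ and extends by zero deviations at the leaves. The two GNE sets are thus homeomorphic. ∎

## IV. Limits of Equilibrium-Learning for Voltage Control

In this section, we construct circuits whose solution to accuracy of order $n^{-2}$ requires order $n^2$ queries. Their wiring and regularity constant will not depend on $n$, so Theorem 1 places them all on the same system.

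### A. A hidden flow on an expander

Let $\Gamma_n$ have vertex set $\{0,\dots,n-1\}^2$. From each vertex $(\alpha,\beta)$, draw edges of four *kinds*, to

$$(\alpha+1,\beta),\quad(\alpha+\beta,\beta),\quad(\alpha,\beta+1),\quad(\alpha,\beta+\alpha)\pmod n.$$

These are the Margulis–Gabber–Galil expanders. Ignoring directions, there is $h>0$ such that, for all $n\ge2$, every set $A$ of at most $n^2/2$ vertices has at least $h|A|$ boundary edges. This follows from the spectral gap in [14, Theorem 2.3].

A *unit flow with sink* $\mathbf s$ is an assignment $\sigma$ of values in $\{-1,0,1\}$ to the edges whose net outflow at each vertex $\mathbf u$ is $[\mathbf u=\mathbf 0]-[\mathbf u=\mathbf s]$. Brackets denote indicators.

**Lemma 3.** *If a deterministic procedure reads fewer than $hn^2/4$ values of $\sigma$, then some sequence of answers is consistent with unit flows to more than $n^2/2$ different sinks.*

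**Proof.** The adversary keeps a vertex set $A$ and a token in $A$, initially all vertices and $\mathbf 0$. Call an edge *open* if it is unread and has both ends in $A$. The following invariants are maintained:

- the open edges connect $A$;
- every boundary edge of $A$ has been read;
- all non-open edges have assigned values, which, extended by zero, form a unit flow to the token.

A non-open edge is answered with its assigned value. An open edge $e$ is assigned 0 if its removal leaves $A$ connected. Otherwise its removal splits $A$ into $A'$ and $A''$, with $|A'|\ge|A''|$. If the token is in $A''$, send one unit along a simple open path from the token through $e$, and move the token to the end of $e$ in $A'$. If not, assign 0 to $e$. In both cases, assign 0 to the remaining open edges inside $A''$ and replace $A$ by $A'$. The invariants persist.

Each read at most halves $|A|$. When $|A|\le n^2/2$ first holds, we thus have $|A|>n^2/4$, and more than $hn^2/4$ edges have been read. So the procedure ends with $|A|>n^2/2$. Any vertex of $A$ can then be made the sink by routing one unit to it from the token along open edges. ∎

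### B. Instance design

We first route $\Gamma_n$ through the grid $\{0,\dots,n-1\}^3$. An edge of the first two kinds, from $(\alpha,\beta)$ to $(\alpha',\beta)$, follows three straight segments:

$$(\alpha,\beta,0)\to(\alpha,\beta,\alpha)\to(\alpha',\beta,\alpha)\to(\alpha',\beta,0).$$

An edge of the other two kinds, from $(\alpha,\beta)$ to $(\alpha,\beta')$, follows

$$(\alpha,\beta,0)\to(\alpha,\beta,\beta)\to(\alpha,\beta',\beta)\to(\alpha,\beta',0).$$

Summing these routes with weights $\sigma$ gives a grid flow $\tau$, whose net outflow at $\mathbf p$ is $[\mathbf p=\mathbf 0]-[\mathbf p=(\mathbf s,0)]$.

Each kind of edge defines a bijection of the vertices. Hence, for each kind and each of the three segment positions, the grid line containing the segment determines the edge. It follows that $|\tau|\le12$ and that the following locality property holds.

**(Loc)** *Each of the six flows out of $\mathbf p$ is a sum of at most 12 terms. Each term is a value of $\sigma$, at an edge determined by two specified coordinates of $\mathbf p$, times a coefficient in $\{-1,0,1\}$. The coefficients are determined by the signs of a fixed finite list of integer affine forms in $(\mathbf p,n)$.*

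Indeed, a coefficient records whether a step lies between the ends of a segment, and reduction modulo $n$ adds one comparison. For example, consider the middle segment of the second kind and the step $\mathbf p\to\mathbf p+\mathbf e_1$. The edge has tail $(p_3,p_2)$, and its coefficient is

$$[p_3\le p_1<\alpha']-[\alpha'\le p_1<p_3],\qquad\alpha'=p_3+p_2-n[p_3+p_2\ge n].$$

Flows out of the grid are zero.

Identify $\mathbf p$ with the cube $\mathbf p+[0,1]^3$, and call $(\mathbf s,0)$ the *sink cube*. The *type* of a cube lists its six outflows and which coordinates of $\mathbf p$ vanish. The number of possible types is bounded independently of $n$.

**Lemma 4.** *There are absolute constants $c_0\in(0,1]$, $W\ge1$, and an integer $J\ge1$ such that every unit flow on every $\Gamma_n$ has a continuous field $\mathbf H:[0,n]^3\to[-W,W]^3$ with these properties:*

*i) up to translation, the restriction of $\mathbf H$ to a cube depends only on its type;*

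*ii) $\|\mathbf H\|_\infty\ge c_0$ outside the sink cube;*

*iii) $H_i=-1$ on $z_i=0$, and $H_i=1$ on $z_i=n$;*

*iv) $\|\mathbf H(\mathbf z)-\mathbf H(\mathbf z')\|_\infty\le c_0/4$ whenever $\|\mathbf z-\mathbf z'\|_\infty\le1/J$.*

**Proof.** We use the fact that degree is an isomorphism $\pi_2(S^2)\to\mathbb Z$ [15, Corollary 4.25]. It has two consequences. A nonvanishing field of degree zero on the boundary of a cube extends to a nonvanishing field on the cube. Also, a nonvanishing field on a face can be changed in the interior of that face, without creating zeros, so as to add any prescribed integer to the degree. Two cubes sharing a face orient it oppositely, so their degrees change by opposite amounts.

Start from $H_i^0(\mathbf z)=\min\{1,2z_i-1\}$, which satisfies iii). Its only zero is the center of cube $\mathbf 0$, and its degree on the boundary of cube $\mathbf p$ is $[\mathbf p=\mathbf 0]$.

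On each face between cubes $\mathbf p$ and $\mathbf p+\mathbf e_i$, change the field so that the degree of cube $\mathbf p$ drops by $\tau(\mathbf p,\mathbf p+\mathbf e_i)$. Make no change when this flow is zero. Use one fixed modification for each direction, each flow value, and each restriction of $\mathbf H^0$ to a face up to translation. The degree of cube $\mathbf p$ becomes $[\mathbf p=(\mathbf s,0)]$, and its boundary field depends only on its type.

Fix one continuous extension for each type, nonvanishing whenever the degree is zero. The extensions agree on shared faces and define $\mathbf H$. They come from a finite list, so compactness gives uniform constants $c_0$ and $W$ and a common modulus of continuity. The latter gives $J$. ∎

We now evaluate this field using a fixed number of univariate gates. Write $\mathbb P$ for coordinatewise projection onto $[0,1]$, and put $\eta:=n^{-2}$. Let

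$$\omega(u):=\tfrac12(\cos2\pi u+\cos4\pi u)\ \text{ for }|u|\le\tfrac12,\qquad\omega(u):=0\ \text{ otherwise}.$$

Then $\omega$ is Lipschitz, $|\omega|\le1$, $\omega(0)=1$, and $\int\omega=0$. For a finitely supported $\lambda:\mathbb Z\to\mathbb R$, define the *table gate*

$$u\mapsto\eta\sum_{j}\lambda(j)\,\omega(u/\eta-j).\tag{11}$$

It maps $\eta j$ to $\eta\lambda(j)$ and is bounded by $\eta\|\lambda\|_\infty$. Its Lipschitz constant is at most $10\|\lambda\|_\infty$, however long the table is.

**Lemma 5.** *There are a fixed wiring and constants $\Lambda,c_1,n_0$ such that, for every $n\ge n_0$ and every unit flow $\sigma$ on $\Gamma_n$, one can choose $\Lambda$-regular gates with these properties:*

*i) the only gates depending on $\sigma$ are table gates, each entry of which is the value of $\sigma$ at a known edge;*

*ii) in every $c_1\eta$-solution, $n\,\mathbb P(y_1,y_2,y_3)$ lies in the sink cube.*

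**Proof.** Three gates compute $\bar{\mathbf y}:=\mathbb P(y_1,y_2,y_3)$. Put $\mathbf z:=n\bar{\mathbf y}$, and fix an integer $S\ge24W/c_0$.

*Rounding.* Let $\chi(u)=\lfloor u\rfloor$ when the fractional part of $u$ is at most $1-1/S$, and interpolate linearly elsewhere. For each shift $\ell=0,\dots,S-1$, let

$$g_i:=\chi(Jz_i+\ell/S),\qquad i=1,2,3.$$

The map $\bar y_i\mapsto g_i/n$ is $JS$-Lipschitz. Call a shift *good* if none of its three arguments has fractional part above $1-1/S$. Each coordinate spoils at most one shift, so at most three shifts are not good. For a good shift, $\mathbf g\in\{0,\dots,Jn\}^3$ and $\|\mathbf g/J-\mathbf z\|_\infty\le1/J$.

*Evaluation.* For each shift, we build an acyclic subcircuit that outputs $\eta\mathbf H(\mathbf g/J)$ whenever the shift is good. An integer $j=O(n)$ is stored *coarsely* as $j/n$, and an integer $j=O(n^2)$ is stored *finely* as $\eta j$. Each of the following operations takes a fixed number of gates, with regularity constants independent of $n$:

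- forming a fixed integer combination of $n$, $1$, and integers stored at one scale;
- turning a coarse $j$ into a fine $j$, by multiplying the signal by $1/n$;
- turning a coarse $j$ into a fine $nj$, which leaves the signal unchanged;
- mapping a coarse $j$ to the coarse integer $\min\{\lfloor j/J\rfloor,n-1\}$, by a 1-Lipschitz interpolation;
- applying a table with uniformly bounded entries to a fine integer.

All gates are extended by constants outside the bounded range in which they are needed.

Compute the cube index $p_i=\min\{\lfloor g_i/J\rfloor,n-1\}$ and the offset $\mathbf g-J\mathbf p\in\{0,\dots,J\}^3$. Use tables to obtain the signs of the $p_i$ and of the forms in (Loc). Obtain each value of $\sigma$ in (Loc) from a table indexed by the fine integer $np_i+p_j$, for the appropriate coordinates $i,j$. These are the only gates that depend on $\sigma$, which proves i).

The offset, signs, and flow values are a fixed number of bounded integers. They determine the type of the cube and the position within it, and hence $\mathbf H(\mathbf g/J)$. Pack them into one fine integer using a fixed base. Three final tables, with entries in $[-W,W]$, output $\eta\mathbf H(\mathbf g/J)$. Their outputs are bounded by $\eta W$ even if the shift is not good.

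*Feedback.* Average over the shifts and call the result $\eta\hat{\mathbf H}$. Then $\|\hat{\mathbf H}\|_\infty\le W$ and

$$\|\hat{\mathbf H}-\mathbf H(\mathbf z)\|_\infty\le c_0/4+6W/S\le c_0/2.\tag{12}$$

Close the circuit with $(y_1,y_2,y_3)=\mathbf f(\bar{\mathbf y}):=\mathbb P(\bar{\mathbf y}-\eta\hat{\mathbf H})$. Its wiring and $\Lambda$ are independent of $n$.

In a $\delta$-solution, $(y_1,y_2,y_3)$ is within $\delta$ of its projection $\bar{\mathbf y}$. All other errors pass through a fixed acyclic Lipschitz circuit. Therefore

$$\|\bar{\mathbf y}-\mathbf f(\bar{\mathbf y})\|_\infty\le\kappa'\delta\tag{13}$$

for an absolute constant $\kappa'$, where $\mathbf f$ denotes the error-free map.

Let $n\ge n_0:=2JW$, and suppose that $\mathbf z$ is outside the sink cube. If some $z_i\le1/J$, then Lemma 4 and (12) give $\hat H_i\le-1/4$. The projection is inactive in that coordinate, so $f_i-\bar y_i\ge\eta/4$. The case $z_i\ge n-1/J$ is symmetric.

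Otherwise, $\bar{\mathbf y}$ is farther than $1/(Jn)\ge\eta W$ from the boundary. The projection is then inactive in all coordinates, and $\|\bar{\mathbf y}-\mathbf f(\bar{\mathbf y})\|_\infty=\eta\|\hat{\mathbf H}\|_\infty\ge c_0\eta/2$.

In every case the left side of (13) is at least $c_0\eta/4$. Thus ii) holds with $c_1:=c_0/(8\kappa')$. ∎

### C. Complexity analysis

We can now prove the main result.

**Theorem 3.** *[Optimal deterministic rate] There is a meshed system with two areas, each a tree, for which*

$$T(\epsilon)=\Theta(1/\epsilon).$$

*More precisely, there is $c>0$ such that, for every $t\ge1$ and every deterministic algorithm that makes at most $t$ queries and outputs $\mathbf q\in\mathcal Q$, some costs satisfying Assumption 1 give $\mathrm{gap}(\mathbf q)\ge c/t$. If the two areas are merged, or every bus becomes its own area, then $T(\epsilon)=O(\log(1/\epsilon))$.*

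**Proof.** The upper bounds are Lemma 1. For the lower bound, apply Theorem 1 to the wiring and $\Lambda$ of Lemma 5. The resulting system depends on neither $n$ nor $\sigma$.

We claim that each cost query can be answered by reading at most one value of $\sigma$. Only the costs that encode the tables in Lemma 5 i) need attention. By (10) and (11), the corresponding $\psi$ is a sum of bumps on known intervals with disjoint interiors. Each bump depends on one value of $\sigma$, vanishes at its endpoints, and has integral zero.

Take $\Psi(u)=\int_{-\infty}^u\psi$ in (5). Both $\psi$ and $\Psi$ vanish at the endpoints and outside the intervals. Hence $\pi$ maps each interval onto a known interval, on which $C_\psi$ depends on just one value of $\sigma$. At the endpoints of these image intervals, and outside them,

$$C_\psi(q)=q^2/20,\qquad C_\psi'(q)=q/10.$$

This proves the claim for value and gradient queries.

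A proximal query returns the projection onto $\mathcal Q_b$ of the zero of the increasing function $C_\psi'(q)+\rho(q-\xi)$. This function is known at all endpoints and outside the intervals. Without reading $\sigma$, we can therefore either find the zero or identify the interval containing it. One read then suffices, proving the claim.

Given $t$, let $n$ be the least integer with $n\ge\max\{n_0,3\}$ and $hn^2/4>t$. Then $n^2=O(t)$. Run the algorithm against the adversary of Lemma 3. It returns the same $\mathbf q$, and hence the same $\mathbf y$, for unit flows with more than $n^2/2>4$ different sinks.

The point $n\,\mathbb P(y_1,y_2,y_3)$ lies in at most four cubes of the form $(\mathbf s,0)$. For some consistent flow, it therefore misses the sink cube. By Lemma 5 ii) and Theorem 1 i), the costs for that flow satisfy

$$\mathrm{gap}(\mathbf q)>\frac{c_1}{\kappa n^2}\ge\frac ct.\qquad∎$$

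A single communication link along any tie merges the two areas. On this network, that link separates a linear rate from the rate $1/t$.

The $O(1/\epsilon)$ algorithm of Lemma 1 counts only queries. Our last result addresses computation when the costs are given explicitly.

**Theorem 4.** *[Hardness at constant accuracy] There is an absolute constant $\epsilon_0>0$ for which finding an $\epsilon_0$-GNE on meshed networks is PPAD-hard. This holds with two areas, each a tree, line weights in $\{1,G\}$ for a fixed $G$, uniformly bounded limits, and costs from a fixed finite list of convex, differentiable, piecewise quadratic functions.*

**Proof.** We reduce from PURE-CIRCUIT. An instance asks for values in $\{0,1,\bot\}$ at nodes, each the output of exactly one gate, subject to these rules:

- A NOT or NOR gate outputs 1 if all its inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is a bit, and both equal the input if the input is a bit.

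The problem is PPAD-complete even when all in-degrees and out-degrees are at most two [16, Corollary 2.3].

Let $\mathrm{ramp}_{\alpha,\beta}(u):=\mathbb P\big((u-\alpha)/(\beta-\alpha)\big)$. Represent NOT and NOR by applying $1-\mathrm{ramp}_{0.2,0.8}$ to the sum of the inputs. Represent the two outputs of PURIFY by $\mathrm{ramp}_{0.1,0.5}$ and $\mathrm{ramp}_{0.5,0.9}$. This gives a circuit with $d_0=2$ and $\Lambda=3$.

In a $0.1$-solution, all values lie in $[-0.1,1.1]$. Decode values at most $0.1$ as 0, values at least $0.9$ as 1, and the rest as $\bot$. At a NOT or NOR gate, the input sum is at most $0.2$ if all inputs are 0, and at least $0.8$ if some input is 1. Its rule is therefore satisfied. At a PURIFY gate, at least one ramp is always saturated, and both reproduce an input that is a bit.

Theorem 1 converts this circuit into a system in polynomial time, and every $(0.1/\kappa)$-GNE yields a $0.1$-solution. Only finitely many piecewise linear functions $\psi_i$ occur in (10). By (4), the costs thus come from a fixed finite list of piecewise quadratics with rational data. ∎

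Consequently, unless PPAD is solvable in polynomial time, no algorithm with polynomial-time iterations can guarantee a gap of $\mathrm{poly}(N)/t^\alpha$ on these systems, for any $\alpha>0$.

## V. CONCLUSIONS AND FUTURE WORK

On linearized meshed networks, two communication areas can simulate any circuit of bounded Lipschitz univariate gates. As a result, $1/t$ is the optimal worst-case rate for deterministic equilibrium-learning without monotonicity, and constant accuracy is PPAD-hard as the network grows. A single loop already allows the GNE set to be a Cantor set.

The network of Theorem 3 is fixed but very large, and we have not optimized its size or the constant $c$. It remains open how few loops suffice for that theorem, and whether its $\Omega(1/\epsilon)$ bound extends to randomized algorithms.
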